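# Optimal Learning-Augmented Estimation of High Frequency Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

A heavy hitter oracle predicts which coordinates of a streamed vector will end up large. Jiang et al. (2020) used such an oracle to estimate the $p$-th frequency moment, $p>2$, in $O(\epsilon^{-4}n^{1/2-1/p}\log n\log M)$ bits, and proved a lower bound of $\Omega(\epsilon^{-2/p}n^{1/2-1/p})$ bits. We close this gap. For $\epsilon\ge n^{-1/4}$ and $M$ at least a fixed polynomial in $n$, the complexity is $\Theta(\epsilon^{-2}n^{1/2-1/p}\log n\log M)$ bits, and we also determine it for all smaller $\epsilon$. For an oracle that errs with probability $\delta$, we replace the earlier term $(\delta n)^{1-2/p}$ by $\delta n^{1-2/p}$ and show that this term is necessary. The tolerable error rate thus rises from $n^{-1/2}$ to $n^{-1/2+1/p}$. Finally, $L$ oracles reduce the exponent of $n$ to $(1-2/p)/(L+1)$, again with a matching lower bound. The lower bounds apply to all one-pass algorithms.

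## 1 Introduction

Frequency moments are among the basic statistics of a data stream. In the data stream model, a vector $x\in\mathbb Z^n$ starts at zero and receives positive and negative updates to its coordinates, with $\|x\|_\infty\le M$ at all times. After one pass, the algorithm must report $F_p=\|x\|_p^p$ up to a factor $1\pm\epsilon$. For $p>2$ this takes $n^{1-2/p}$ space, up to factors polynomial in $1/\epsilon$ and $\log(nM)$ (Bar-Yossef et al., 2004; Indyk & Woodruff, 2005). The algorithm of Ganguly (2015) uses $O(n^{1-2/p}(\epsilon^{-2}+\epsilon^{-4/p}\log n))$ words.

The large coordinates can often be predicted from past data. Hsu et al. (2019) modelled this by a *heavy hitter oracle*, and Cohen et al. (2020) studied oracles that predict the frequencies themselves. Jiang et al. (2020) showed that an oracle deciding whether $|x_i|^p\ge\|x\|_p^p/\sqrt n$ halves the exponent of $n$. Their algorithm runs an ordinary $F_p$ estimator on the heavy coordinates and on a uniform sample of the light ones. Nagawanshi et al. (2026) extended it to time-decay models, and list the bounds of Jiang et al. as the known ones for ordinary streams.

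These upper and lower bounds differ by a factor $\epsilon^{-4+2/p}\log n\log M$. A better black box does not remove the gap: Ganguly's algorithm on the sample of $\epsilon^{-2}\sqrt n$ light coordinates still uses $\epsilon^{-4+4/p}n^{1/2-1/p}$ words. For noisy oracles, even the exponent of $n$ was open. We therefore ask:

*Exactly how much memory does $F_p$ estimation need with a heavy hitter oracle, and how accurate does the oracle have to be?*

| Oracle | Jiang et al. (2020) | This work |
|---|---|---|
| Perfect, upper bound | $O(\epsilon^{-4}n^{1/2-1/p}\log n\log M)$ | $O(\epsilon^{-2}n^{1/2-1/p}\log n\log M)$ |
| Perfect, lower bound | $\Omega(\epsilon^{-2/p}n^{1/2-1/p})$ | $\Omega(\epsilon^{-2}n^{1/2-1/p}\log n\log M)$ |
| Error $\delta\ge n^{-1/2}$, upper bound | $O(\epsilon^{-4}(\delta n)^{1-2/p}\log n\log M)$ | $O(\epsilon^{-2}(n^{1/2-1/p}+\delta n^{1-2/p})\log n\log M)$ |
| Error $\delta$, additional lower bound | none | $\Omega(\delta n^{1-2/p}(\epsilon^{-2}+\epsilon^{-4/p}\log n)\log M)$ |
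| $L$ perfect oracles | not considered for $p>2$ | $\Theta(\epsilon^{-2}n^{(1-2/p)/(L+1)}\log n\log M)$ |

Table 1: Space in bits. Our upper bounds are in Theorem 5 and our lower bounds in Theorem 8. The displayed lower bounds assume $M\ge n^{30}$, with $\epsilon\ge n^{-1/4}$ for perfect oracles and $\epsilon\ge n^{-1/p}$ for noisy ones.

**Our Results** Table 1 compares our bounds with Theorems 7, 8 and 9 of Jiang et al. (2020).

*Perfect oracles:* Estimating $\|y\|_p^p$ from $B$ samples drawn in proportion to $y_i^2$ has variance at most $\|y\|_2^2\|y\|_{2p-2}^{2p-2}/B$ (Coppersmith & Kumar, 2004; Monemizadeh & Woodruff, 2010). Our starting observation is that the oracle separates the two factors. The first is small on the heavy coordinates because there are few of them, and the second is small on the light coordinates. To exploit this without losing logarithmic factors, we adapt the geometrically shrinking tables and the Taylor polynomial estimator of Ganguly (2015). We reset the table size at a constant number of sampling rates, and show that each coordinate's share of the variance is governed by the rate that suits it best.

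*Noisy oracles:* About $\delta n$ coordinates are mislabelled, but in expectation they carry only a $\delta$ fraction of $\|x\|_2^2$ and of $\|x\|_p^p$. Our error depends on these masses, which gives a polynomial saving. For example, at $p=4$ and $\delta=n^{-1/4}$ the dependence on $n$ falls from $n^{3/8}$ to $n^{1/4}$. The algorithm is given only its memory budget, and its guarantee holds for every $\delta\in[0,1]$ and for arbitrarily correlated errors.

*Several oracles:* Jiang et al. (2020) used two oracles to speed up updates for $p<2$. For $p>2$, each additional oracle lowers the exponent of the space bound.

*Lower bounds:* We hide spikes in Gaussian noise. One family of instances varies their height, as in Li & Woodruff (2013). The other varies their number, and builds on the $\chi^2$ computation of Andoni et al. (2013); see also Ganguly & Woodruff (2018).

To pass from linear sketches to general algorithms we need a reduction of the type introduced by Li et al. (2014). For streams of polynomial length, such reductions follow from Jiang, Liu & Yu (2026) together with Gribelyuk et al. (2025), as used by Yang (2026). We give a short direct proof of the version we need. As in Hosseini et al. (2019), it splits the input into many random summands.

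Two noisy regimes remain open. If $\epsilon$ and $\delta$ both exceed $(\log n)^{-p/(p-2)}$ and $\epsilon=o(1)$, our bounds may differ by a factor $O(\log n)$. For $\delta>0$ and $\epsilon<n^{-1/p}$ we do not claim optimality.

## 2 Preliminaries

**Notation** Fix a real $p>2$ and an integer $L\ge1$. Hidden constants, including those in $\lesssim$, depend only on $p$ and $L$. We assume that $n$ is sufficiently large and $M\ge n$, and $\log$ has base 2. Put
$$\alpha=1-2/p,\qquad N=n^{1/(L+1)},\qquad \lambda=(\log n)^{-1/\alpha}.$$
We write $x_U$ for the restriction of $x$ to $U\subseteq[n]$. By Hölder's inequality, $\|x_U\|_2^2\le|U|^\alpha\|x\|_p^2$. Total variation distance is denoted by $d_{TV}$.

**Space Complexity** A stream is *legal* if it has at most $M$ updates and $\|x\|_\infty\le M$ throughout. Our upper bounds count all stored random bits and do not use the bound on the length. Our lower bounds hold even if random bits and oracle queries are free.

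**Heavy Hitter Oracle** The *class* $c(i)\in\{0,\dots,L\}$ of a coordinate is the number of $\ell\in[L]$ with $|x_i|^p<\|x\|_p^p/N^\ell$, where $x$ is the final vector. Class $c$ has at most $N^{c+1}$ members, each satisfying $|x_i|^p\le N^{-c}\|x\|_p^p$. The case $L=1$ is the heavy/light oracle of Jiang et al. (2020), and there $N^\alpha=n^{1/2-1/p}$.

A *$\delta$-noisy oracle* for a stream is a random labelling $\hat c:[n]\to\{0,\dots,L\}$ with $\Pr\{\hat c(i)\ne c(i)\}\le\delta$ for each $i$. It is drawn once, independently of the algorithm's coins. It is *perfect* if $\delta=0$. An algorithm must succeed, with the stated probability over the labels and its coins, for every legal stream and every such oracle. Our lower bounds use only oracles with independent errors.

**CountSketch** A *row of width $b$* (Charikar et al., 2004) uses a hash function $h:[n]\to[b]$ with collision probabilities at most $1/b$ and, independently, 4-wise independent uniform signs $s_i$. From its $b$ counters it provides the estimates $z_i=s_i\sum_{l:h(l)=h(i)}s_ly_l$ of the entries of a vector $y$.

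**Lemma 1.** *We have $\mathbb E z_i=y_i$ and $\mathbf{Var}[z_i]\le\|y\|_2^2/b$. For every fixed $v\in\mathbb R^n$, $\mathbf{Var}[\sum_iv_iz_i]\le2\|v\|_2^2\|y\|_2^2/b$.*

## 3 Estimating the Moment of One Class

We describe a subroutine, CLASSESTIMATOR, that estimates $\|y\|_p^p$ for a streamed vector $y$. The proofs of Lemmas 1–3 are in Section A.

The parameters are an integer $B\in[\log n,n]$ and a set $Q\subset(0,1]$ of at most four sampling rates, with $1\in Q$. Round each rate down to a power of two, $2^{-a}$, and call the exponents $a$ *anchors*. For $0\le j\le J=\lceil2\log n\rceil$, let $a(j)$ be the largest anchor not exceeding $j$, and set
$$\gamma_j=2^{-\alpha(j-a(j))/2},\qquad B_j=\lceil\gamma_jB\rceil.$$
Note that $\sum_j\gamma_j=O(1)$.

Let $U_0=[n]$ and $U_j=\{i\in U_{j-1}:g_j(i)=1\}$, where each $g_j$ consists of pairwise independent uniform bits. All random objects are drawn independently. At level $j$ we keep two sets of rows for $y_{U_j}$.

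- There are $\Theta(\log n)$ *detection rows* of width $B_j$. The median of their estimates of $y_i$ is $\hat y_{ij}$.
- There are $K=\lceil\log n\rceil$ *estimation rows*. The $t$-th has width $b_{jt}=B_j$ for $j\ge1$, and $b_{0t}=B+\lceil2^{-t}B\log n\rceil$.

We also keep a sketch of Alon et al. (1999). With any desired constant probability it returns $\hat\nu\in[\nu,2\nu]$, where
$$\nu=\|y\|_2^2/B.$$

At the end of the stream, output $0$ if $\hat\nu=0$. Otherwise define thresholds $T_j>0$ by $T_j^2=C_1\hat\nu\,2^{-j}\gamma_j^{-2}$, for a large constant $C_1$. Coordinate $i$ is *found* at the first level $j$, if any, with $i\in U_j$ and $|\hat y_{ij}|\ge T_j$. In that case let $u_i=\hat y_{ij}$, let $z_{i1},\dots,z_{iK}$ come from the estimation rows of level $j$, and put
$$\xi_{it}=\frac{z_{it}}{u_i}-1,\qquad \Phi_i=|u_i|^p\sum_{k=0}^K\binom pk\prod_{t=1}^k\xi_{it}.$$
The output is $Z=\sum_j2^j\sum_{i\text{ found at level }j}\Phi_i$.

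To state the guarantee, define
$$\psi_1(t)=\nu^{p/2}+\frac{\nu|t|^{p-2}}{\log n},\qquad \psi_q(t)=\frac{|t|^p+(q\nu)^{p/2}}q\quad(q<1).$$

**Lemma 2.** CLASSESTIMATOR *uses $O(B\log n\log M)$ bits. With probability at least $1-\frac1{20(L+1)}$,*
$$(Z-\|y\|_p^p)^2\lesssim V+n^{-4}\|y\|_p^{2p},\qquad\text{where}\quad V=\sum_i|y_i|^p\min_{q\in Q}\psi_q(y_i).$$

The next lemma gives the right rate for coordinates of a given size.

**Lemma 3.** *Let $D,w>0$ and $q=\min\{1,w^{2/p}B/D\}$. If $\nu\lesssim D/B$ and $|t|^p\lesssim w$, then $\psi_q(t)\lesssim w^\alpha D/B$.*

## 4 $F_p$ Estimation with an Oracle

Our algorithm runs one copy of CLASSESTIMATOR for each label $c\in\{0,\dots,L\}$. An update to $x_i$ goes to copy $\hat c(i)$, and the final estimate is the sum of the outputs. All copies use the same $B$. With $D_c=N^{(c+1)\alpha}$, copy $c$ uses the rates
$$Q_c=\{1\}\cup\big\{\min\{1,w^{2/p}B/D_c\}:w\in\{N^{-c},\lambda,1\}\big\}.$$
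The choice $w=N^{-c}$ serves the correctly labelled coordinates, and the other two serve the mislabelled ones. Nothing here depends on $\delta$. The proofs for this section are in Section B.

**Theorem 4.** *The algorithm uses $O(B\log n\log M)$ bits. For every $\delta\in[0,1]$ and every $\delta$-noisy oracle, with probability at least $0.9$ its squared relative error is at most a constant times*
$$\min\left\{\frac{N^\alpha}B,\ \frac{N^\alpha}{B\log n}+\Big(\frac{n^\alpha}B\Big)^{p/2}\right\}+\Big(\frac{\delta n^\alpha}B\Big)^{p/2}+\frac{\delta n^\alpha}B.\tag{1}$$
*If $\delta\le\lambda$ or $B\ge\lambda^{-2/p}n^\alpha$, the last term may be divided by $\log n$.*

To express the result as a space bound, let
$$\Psi_0=\min\Big\{n,\ \epsilon^{-2}N^\alpha+\min\{\epsilon^{-2}N^\alpha,\ \epsilon^{-4/p}n^\alpha\}\log n\Big\},$$
$$\Psi_1=\delta n^\alpha\big(\epsilon^{-2}+\epsilon^{-4/p}\log n\big).$$

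**Theorem 5.** *Let $0<\epsilon<1$ and $0\le\delta\le1$. With a $\delta$-noisy oracle, $\|x\|_p^p$ can be $(1\pm\epsilon)$-approximated with probability at least $0.9$ using*
$$O\big(\epsilon^{-2}(N^\alpha+\delta n^\alpha)\log n\log M\big)$$
*bits. If $\min\{\epsilon,\delta\}\le\lambda$, and in particular for a perfect oracle, $O((\Psi_0+\Psi_1)\log M)$ bits suffice.*

## 5 Lower Bound

Let $G\sim\mathcal N(0,I_n)$ be independent of all other randomness. Our hard inputs are scaled and rounded versions of $G+v$ for a random vector $v$ of spikes. The first lemma reduces streaming algorithms to orthogonal projections. The proofs for this section are in Section C.

**Lemma 6.** *Let $M\ge n^{30}$. There are a scale $\Delta>0$, a random mask $X$, and a map from $Y\in\mathbb R^n$ to streams $\mathcal S(Y,X)$ whose final vector $x$ satisfies $\|x/\Delta-Y\|_\infty\le n^{-3}$, with the following properties.*

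*(a) If $\|v\|_2\le n^2$, then $\mathcal S(G+v,X)$ is legal with probability $1-o(1)$.*

*(b) Let $r>0$, and let $v_0,v_1$ be random vectors independent of $(G,X)$. Suppose that $d_{TV}(P(G+v_0),P(G+v_1))\le0.1$ for every orthogonal projection $P$ of rank at most $r$. Consider a deterministic algorithm using $S\le c_0r\log M$ bits, for a small absolute constant $c_0>0$. Its outputs on $\mathcal S(G+v_0,X)$ and $\mathcal S(G+v_1,X)$ have total variation distance at most*
$$0.11+o(1)+\Pr\{\|v_0\|_2>n^2\}+\Pr\{\|v_1\|_2>n^2\}.$$

The second lemma shows that a projection of low rank cannot detect a small change in the height or the number of the spikes.

**Lemma 7.** *Let $H\subseteq[n]$, $\mu>0$ and $0<\zeta\le1$, and let $P$ be an orthogonal projection of rank at most $r$.*

*(a) Let $u$ have independent uniform signs on a uniformly random $k$-subset of $H$, and zeros elsewhere. For $v_b=(1+b\zeta)\mu u$, $b\in\{0,1\}$,*
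$$d_{TV}(P(G+v_0),P(G+v_1))\le\zeta\mu\sqrt{kr/|H|}.$$

*(b) Let $\theta>0$ satisfy $\beta:=\theta\mu^2<1$. Let $v_b$ vanish outside $H$. Independently for each $i\in H$, let its $i$-th entry be $\mu$ times a sum of $\mathrm{Poisson}((1+b\zeta)\theta)$ independent uniform signs. Then*
$$d_{TV}(P(G+v_0),P(G+v_1))\le2\zeta\sqrt{\beta r/\ln(1/\beta)}.$$

Against a perfect oracle we use so many spikes that all of them are light. Against a noisy oracle we hide a few heavy spikes among the false positives.

**Theorem 8.** *There is a constant $\epsilon_0>0$ such that the following holds. Let $M\ge n^{30}$ and $0<\epsilon\le\epsilon_0$, and suppose that $\delta=0$ or $\epsilon\ge n^{-1/p}$. Every one-pass algorithm that $(1\pm\epsilon)$-approximates $\|x\|_p^p$ with probability at least $3/5$, given a $\delta$-noisy oracle, uses $\Omega((\Psi_0+\Psi_1)\log M)$ bits.*

The inner minimum in $\Psi_0$ equals its first argument exactly when $\epsilon^{-2}\le n/N$. Theorems 5 and 8 therefore give the following.

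**Corollary 9.** *For $M\ge n^{30}$ and $0<\epsilon\le\epsilon_0$, the space complexity with a perfect oracle is $\Theta(\Psi_0\log M)$ bits. For $L=1$ and $n^{-1/4}\le\epsilon\le\epsilon_0$, this is $\Theta(\epsilon^{-2}n^{1/2-1/p}\log n\log M)$.*

## References

- N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
- A. Andoni, H. L. Nguyễn, Y. Polyanskiy, Y. Wu. Tight lower bound for linear sketches of moments. *ICALP*, 2013.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *Theoretical Computer Science*, 2004.
- E. Cohen, O. Geri, R. Pagh. Composable sketches for functions of frequencies: Beyond the worst case. *ICML*, 2020.
- D. Coppersmith, R. Kumar. An improved data stream algorithm for frequency moments. *SODA*, 2004.
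- S. Ganguly. Taylor polynomial estimator for estimating frequency moments. *ICALP*, 2015.
- S. Ganguly, D. P. Woodruff. High probability frequency moment sketches. *ICALP*, 2018.
- E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, S. Zhou. Lifting linear sketches: Optimal bounds and adversarial robustness. arXiv:2503.19629, 2025.
- K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. *CCC*, 2019.
- C.-Y. Hsu, P. Indyk, D. Katabi, A. Vakilian. Learning-based frequency estimation algorithms. *ICLR*, 2019.
- P. Indyk, D. P. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.
- C. Jiang, Y. Liu, H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.
- T. Jiang, Y. Li, H. Lin, Y. Ruan, D. P. Woodruff. Learning-augmented data stream algorithms. *ICLR*, 2020.
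- Y. Li, H. L. Nguyễn, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.
- Y. Li, D. P. Woodruff. A tight lower bound for high frequency moment estimation with small error. *RANDOM*, 2013.
- M. Monemizadeh, D. P. Woodruff. 1-pass relative-error $L_p$-sampling with applications. *SODA*, 2010.
- S. Nagawanshi, S. Panthangi, C. Wang, D. P. Woodruff, S. Zhou. Learning-augmented moment estimation on time-decay models. *ICLR*, 2026.
- L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

## A Omitted Proofs in Sections 2 and 3

*Proof of Lemma 1.* We have
$$\sum_iv_i(z_i-y_i)=\sum_{i<l}\mathbf 1[h(i)=h(l)]\,s_is_l\,(v_iy_l+v_ly_i).$$
The terms have mean zero and are uncorrelated, so the variance is at most $b^{-1}\sum_{i<l}(v_iy_l+v_ly_i)^2$. This is at most $2\|v\|_2^2\|y\|_2^2/b$ in general, and at most $\|y\|_2^2/b$ when $v$ is a standard basis vector. $\square$

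*Proof of Lemma 2.* There are $O(B\log n+\log^2n)=O(B\log n)$ counters of $O(\log M)$ bits, and $O(\log^2n)$ hash seeds of $O(\log n)$ bits. To report, we scan $i\in[n]$ and keep a running sum. Arithmetic with $O(\log n\log M)$ bits makes the rounding error negligible compared with $n^{-2}\|y\|_p^p$.

The case $y=0$ is trivial. Otherwise fix $\hat\nu\in[\nu,2\nu]$. Rounding a rate down increases $\psi_q$ by at most a factor of 2, so we may assume that the rates are powers of two. We use a constant number of events below. Each fails with as small a constant probability as we wish, at the cost of larger hidden constants.

**Step 1: detection.** Let $\mathcal E$ be the event that $U_J=\emptyset$ and that, for all $j$ and all $i\in U_j$,
$$\|y_{U_j}\|_2^2/B_j\le T_j^2/64,\qquad|\hat y_{ij}-y_i|\le T_j/4.\tag{2}$$
We have $\Pr\{U_J\neq\emptyset\}\le1/n$. Also,
$$\mathbb E\|y_{U_j}\|_2^2/B_j\le2^{-j}\nu/\gamma_j\le\gamma_jT_j^2/C_1.$$
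So the first inequality in (2) fails for some $j$ with probability at most $64\sum_j\gamma_j/C_1$. Given that inequality, each detection row errs by more than $T_j/4$ with probability at most $1/4$. All medians are then accurate with probability $1-1/n$. Thus $\mathcal E$ has probability close to 1.

**Step 2: the level of a coordinate.** If $q=2^{-a}\in Q$ and $a\le j$, then $a(j)\ge a$. Hence $2^{-j}\gamma_j^{-2}\le2^{-j+\alpha(j-a)}=q\,2^{-2(j-a)/p}$, which gives
$$2^jT_j^p\lesssim(q\nu)^{p/2}/q.\tag{3}$$
Let $j_i$ be the first $j$ with $|y_i|\ge2T_j$, or $J$ if there is none. Suppose that $j_i\ge1$, and take any $q=2^{-a}\in Q$.

- If $j_i\le a$, then $q<1$ and $2^{j_i}|y_i|^p\le|y_i|^p/q\le\psi_q(y_i)$.
- If $j_i>a$, then $|y_i|<2T_{j_i-1}$, and (3) gives $2^{j_i}|y_i|^p\lesssim(q\nu)^{p/2}/q\le\psi_q(y_i)$.

Therefore
$$\sum_{i:j_i\ge1}2^{j_i}|y_i|^{2p}\lesssim V.\tag{4}$$

**Step 3: sampling error.** We do not condition on $\mathcal E$ in this step. Let $\tau_i$ be the smaller of $j_i$ and the level at which $i$ is found, the latter being $\infty$ if $i$ is never found. Put $W_i=2^{\tau_i}\mathbf 1[i\in U_{\tau_i}]$. Telescoping gives
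$$W_i-1=\sum_{j<J}\mathbf 1[\tau_i>j]\;2^j\,\mathbf 1[i\in U_j]\;(2g_{j+1}(i)-1).$$
In the $j$-th term, all factors but the last are determined by the randomness of levels $0,\dots,j$. Given that randomness, the last factors are pairwise independent uniform signs as $i$ varies. Hence $\mathbb EW_i=1$, and the $W_i$ are pairwise uncorrelated.

Since $0\le W_i\le2^{j_i}$, we have $\mathbb EW_i^2\le2^{j_i}$. Moreover $W_i=1$ when $j_i=0$. By (4) and the inequalities of Chebyshev and Markov, with probability close to 1,
$$\Big(\sum_i(W_i-1)|y_i|^p\Big)^2\lesssim V,\qquad\sum_{i:j_i\ge1}W_i^2|y_i|^{2p}\lesssim V,\qquad\sum_iW_i|y_i|^p\lesssim\|y\|_p^p.\tag{5}$$

On $\mathcal E$, a coordinate $i\in U_{j_i}$ has $j_i<J$ and is found by level $j_i$. A coordinate $i\notin U_{j_i}$ is found before level $j_i$ or never. So on $\mathcal E$ we have $W_i=2^j$ if $i$ is found at level $j$, and $W_i=0$ if it is never found. In particular $Z=\sum_{i\text{ found}}W_i\Phi_i$.

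**Step 4: estimation error.** Fix all randomness except the estimation rows, and assume $\mathcal E$ and (5). If $i$ is found at level $j$, then (2) gives $|y_i|\ge\frac34|u_i|\ge\frac34T_j$. The variables $\xi_{i1},\dots,\xi_{iK}$ are independent with mean $\rho_i=y_i/u_i-1\in[-\frac14,\frac14]$, and $\mathbb E\xi_{it}^2\le\frac1{16}+\frac1{64}<\frac14$. The coefficients $\binom pk$ are bounded in $k$. By the binomial series,
$$\mathbb E\Phi_i=|u_i|^p\big((1+\rho_i)^p\pm O(4^{-K})\big)=(1\pm O(n^{-2}))|y_i|^p.$$
With (5), this yields $(\mathbb EZ-\|y\|_p^p)^2\lesssim V+n^{-4}\|y\|_p^{2p}$.

It remains to bound the variance. If all estimation rows except row $t$ of level $j$ are fixed, then $Z$ is an affine function of the $z_{it}$, for $i$ found at level $j$. The coefficients are
$$v_{it}=W_i\frac{|u_i|^p}{u_i}\sum_{k=t}^K\binom pk\prod_{t'\le k,\ t'\ne t}\xi_{it'}.$$
The $k$-th product has $L^2$ norm at most $2^{-(k-1)}$, so $\mathbb Ev_{it}^2\lesssim4^{-t}W_i^2|y_i|^{2p-2}$. The Efron–Stein inequality bounds the variance of a function of independent rows by the sum, over rows, of its expected variance with all other rows fixed. Together with Lemma 1, it gives
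$$\mathbf{Var}[Z]\lesssim\sum_j\ \sum_{i\text{ found at level }j}W_i^2|y_i|^{2p-2}\sum_{t=1}^K4^{-t}\frac{\|y_{U_j}\|_2^2}{b_{jt}}.$$

By (2), the innermost sum is at most $T_j^2/64\le y_i^2$. So by (5), the coordinates with $j_i\ge1$ contribute $O(V)$.

A coordinate with $j_i=0$ is found at level 0 and has $W_i=1$. Its contribution is at most $|y_i|^{2p}\le|y_i|^p\psi_q(y_i)$ for every $q<1$. Since $b_{0t}\ge2^{-t}B\log n$, its contribution is also at most $|y_i|^{2p-2}\nu/\log n\le|y_i|^p\psi_1(y_i)$. Hence $\mathbf{Var}[Z]\lesssim V$, and Chebyshev's inequality completes the proof. $\square$

*Proof of Lemma 3.* If $q<1$, then $(q\nu)^{p/2}\lesssim w$, so $\psi_q(t)\lesssim w/q=w^\alpha D/B$. If $q=1$, then $D/B\le w^{2/p}$. Both $\nu^{p/2-1}$ and $|t|^{p-2}$ are then $O(w^\alpha)$, so $\psi_1(t)\lesssim w^\alpha D/B$. $\square$

## B Omitted Proofs in Section 4

*Proof of Theorem 4.* The space bound follows from Lemma 2. The case $x=0$ is trivial, and otherwise we normalize the analysis so that $\|x\|_p=1$.

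Let $E$ be the set of mislabelled coordinates. By Markov's inequality, with probability at least $0.95$,
$$\|x_E\|_2^2\le40\delta n^\alpha,\qquad\|x_E\|_p^p\le40\delta.\tag{6}$$
Fix such labels. With probability at least $0.95$, the conclusion of Lemma 2 holds for all $L+1$ copies. Since $n^{-4}\le N^\alpha/(B\log n)$, it suffices to bound $V$ for each copy.

Let $y$ be the input of copy $c$. Its correctly labelled part has at most $N^{c+1}$ coordinates, so
$$\nu\le(D_c+40\delta n^\alpha)/B,\qquad\text{and also}\qquad\nu\le n^\alpha/B.$$

Suppose first that $\delta n^\alpha>D_c$. Then $\nu\lesssim\delta n^\alpha/B$. Taking $q=1$ for every coordinate gives $V\lesssim(\delta n^\alpha/B)^{p/2}+\delta n^\alpha/(B\log n)$, as required.

Now suppose that $\delta n^\alpha\le D_c$, so that $\nu\lesssim D_c/B$. A correctly labelled coordinate has $|y_i|^p\le N^{-c}$. Lemma 3 with $w=N^{-c}$ gives a rate $q\in Q_c$ with $\psi_q(y_i)\lesssim N^{-c\alpha}D_c/B=N^\alpha/B$. Directly from the definition, we also have $\psi_1(y_i)\lesssim(n^\alpha/B)^{p/2}+N^\alpha/(B\log n)$. These coordinates therefore contribute at most a constant times the minimum in (1).

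By (6), the mislabelled coordinates have total mass $\sum|y_i|^p\le40\delta$. We bound $\min_q\psi_q(y_i)$ for each of them, using $D_c\le n^\alpha$.

- In all cases, Lemma 3 with $w=1$ gives $O(n^\alpha/B)$.
- If $\delta\le\lambda$, then $|y_i|^p\le40\lambda$. Lemma 3 with $w=\lambda$ gives $O(n^\alpha/(B\log n))$, since $\lambda^\alpha=1/\log n$.
- If $B\ge\lambda^{-2/p}n^\alpha$, then $\nu^{p/2-1}\le\lambda^\alpha$, so $\psi_1(y_i)\le2n^\alpha/(B\log n)$.

Multiplying by $40\delta$ gives the last term of (1), in both of its forms. $\square$

*Proof of Theorem 5.* Let $C$ be a large constant. If a value of $B$ chosen below exceeds $n$, we store $x$ exactly in $O(n\log M)$ bits instead. For the first claim take $B=\lceil C\epsilon^{-2}(N^\alpha+\delta n^\alpha)\rceil$. Each of the three terms of (1) is then at most $\epsilon^2/C$.

For the second claim, store $x$ if $\Psi_0=n$, and otherwise take $B=\lceil C(\Psi_0+\Psi_1)/\log n\rceil$. By the definition of $\Psi_0$, either $B\ge C\epsilon^{-2}N^\alpha$, or both $B\log n\ge C\epsilon^{-2}N^\alpha$ and $B\ge C\epsilon^{-4/p}n^\alpha$. In either case the minimum in (1) is at most $2\epsilon^2/C$. By the definition of $\Psi_1$, both $(\delta n^\alpha/B)^{p/2}$ and $\delta n^\alpha/(B\log n)$ are at most $\epsilon^2/C$.

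It remains to check that the stronger form of (1) applies. Either $\delta\le\lambda$, or $\epsilon\le\lambda<\delta$. In the latter case,
$$B\ge\delta\epsilon^{-2}n^\alpha/\log n\ge\lambda^{\alpha-1}n^\alpha=\lambda^{-2/p}n^\alpha.\qquad\square$$

## C Omitted Proofs in Section 5

We use two consequences of Pinsker's inequality:
$$d_{TV}(\mathcal N(a,\Sigma),\mathcal N(a',\Sigma))\le\tfrac12\|\Sigma^{-1/2}(a-a')\|_2,\tag{7}$$
$$d_{TV}(\mathrm{Poisson}(m),\mathrm{Poisson}((1+\zeta)m))\le\tfrac12\zeta\sqrt m\qquad(\zeta\ge0).\tag{8}$$
We also use $d_{TV}\le\frac12\sqrt{\chi^2}$ and the following identity (Andoni et al., 2013, Lemma 2). If $g$ is a standard Gaussian vector and $w$ is an independent random vector, then
$$\chi^2(g+w\,\|\,g)=\mathbb Ee^{\langle w,w'\rangle}-1,\tag{9}$$
where $w'$ is an independent copy of $w$.

*Proof of Lemma 6.* Put
$$\Lambda=\lfloor M^{1/30}\rfloor\ge n,\qquad R=\Lambda^{22},\qquad\sigma=\Lambda^{-8},\qquad\Delta=\Lambda^{25}.$$
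The mask consists of independent vectors $X_1,\dots,X_R\sim\mathcal N(0,\sigma^2I)$. The stream has $R+1$ blocks of $n$ updates. Block $t\le R$ adds $\Delta X_t$, and the last block adds $\Delta(Y-\sum_tX_t)$, each rounded coordinatewise to the nearest integer. Thus $\|x/\Delta-Y\|_\infty\le(R+1)/(2\Delta)\le n^{-3}$.

(a) The length is $n(R+1)\le M$. We have $R\sigma^2=\Lambda^6$. By Kolmogorov's maximal inequality, all coordinates of all partial sums of the $X_t$ are at most $\Lambda^4$ in absolute value, except with probability $n/\Lambda^2$. The same bound holds for $G+v$ with probability $1-o(1)$. All entries then remain at most $\Delta\Lambda^4+R\le M$ in absolute value.

(b) Extend the algorithm to illegal streams arbitrarily, keeping at most $2^S$ states. Let $T$ be the sequence of its states after blocks $1,\dots,R$. Fixing $T$ imposes a separate constraint on each $X_t$, so the $X_t$ are independent given $T$. Denote their conditional means and covariances by $a_t$ and $\Sigma_t$, and put $a=\sum_ta_t$ and $\Sigma=\sum_t\Sigma_t$. The output is a function of $T$ and $Y-\sum_tX_t$.

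**The covariance has few small eigenvalues.** We measure information in nats. Since the $X_t$ are independent,
$$\sum_tI(X_t;T)\le I(X;T)\le RS.$$
Gaussians maximize differential entropy for a given covariance, so $I(X_t;T)\ge-\frac12\mathbb E\ln\det(\Sigma_t/\sigma^2)$.

Let $\omega_1,\dots,\omega_n$ be the eigenvalues of $\Sigma/(R\sigma^2)$. Concavity of $\ln\det$ gives $-\mathbb E\sum_i\ln\omega_i\le2S$. The law of total variance gives $\mathbb E\sum_i\omega_i\le n$. Hence
$$\mathbb E\sum_i(\omega_i-1-\ln\omega_i)\le2S.$$
Each summand is nonnegative, and is at least $\ln\Lambda-1$ if $\omega_i<1/\Lambda$. Let $P=P(T)$ project onto the span of the eigenvectors with $\omega_i<1/\Lambda$. Then $\mathbb E\,\mathrm{rank}\,P\le2S/(\ln\Lambda-1)$. For small $c_0$, we get $\mathrm{rank}\,P\le r$ with probability at least $0.99$.

**The conditioned mask can be replaced by a Gaussian.** We use Lindeberg's replacement argument. Fix $T$, a vector $v$, and a measurable $f:\mathbb R^n\to[0,1]$. Differentiating the Gaussian density shows that $\phi(z)=\mathbb Ef(G+v-z)$ has third derivative $O(\|u\|_2^3)$ in every direction $u$, with an absolute constant.

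In $\mathbb E\phi(\sum_tX_t)$, replace the $X_t$ one at a time by independent $X_t'\sim\mathcal N(a_t,\Sigma_t)$. The first two moments agree. By Taylor's theorem, step $t$ changes the expectation by at most a constant times
$$\mathbb E\big[\|X_t-a_t\|_2^3+\|X'_t-a_t\|_2^3\mid T\big]\lesssim\mathbb E\big[\|X_t\|_2^3\mid T\big].$$
Here we used Jensen's inequality and the fact that the Gaussian term is $O((\mathrm{tr}\,\Sigma_t)^{3/2})$.

So, given $T$, the distance between $G+v-\sum_tX_t$ and $\mathcal N(v-a,I+\Sigma)$ has an upper bound that does not depend on $v$. The mean of this bound over $T$ is $O(R\sigma^3n^{3/2})=O(\Lambda^{-1/2})=o(1)$.

**Only the projection matters.** On the kernel of $P$, the eigenvalues of $I+\Sigma$ are at least $R\sigma^2/\Lambda=\Lambda^5$. If $\|v\|_2\le n^2$, then by (7), $\mathcal N(v-a,I+\Sigma)$ is within $n^2\Lambda^{-5/2}=o(1)$ of $\mathcal N(Pv-a,I+\Sigma)$. This last distribution is obtained from $P(G+v)$ by adding an independent $\mathcal N(-a,I-P+\Sigma)$ vector, whose law does not involve $v$.

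The transcript $T$ is independent of $(G,v_b)$. The distance between the two outputs is therefore at most
$$\mathbb E_T\,d_{TV}(P(G+v_0),P(G+v_1))+o(1)+\sum_b\Pr\{\|v_b\|_2>n^2\}.$$
The first term is at most $0.1+0.01$. $\square$

*Proof of Lemma 7.* We use $\sum_iP_{ii}=\sum_{i,l}P_{il}^2=\mathrm{rank}\,P\le r$.

(a) By (7) and convexity, the distance is at most $\zeta\mu\,\mathbb E\|Pu\|_2$. Also $\mathbb E\|Pu\|_2^2=\frac k{|H|}\sum_{i\in H}P_{ii}\le kr/|H|$.

(b) Let $\ell=\frac12\ln(1/\beta)$. Split $H$ into $H'=\{i\in H:\mu^2P_{ii}>\ell\}$ and $H''=H\setminus H'$, so that $|H'|\le r\mu^2/\ell$. On each part, $v_b$ is a sum of a Poisson number of independent *spikes* $\pm\mu e_i$, with uniform sign and with $i$ uniform in that part. The two parts are independent. We raise the intensity from $\theta$ to $(1+\zeta)\theta$ on one part at a time, skipping any empty part.

On $H'$, only the law of the number of spikes changes. By (8), this costs at most $\frac12\zeta\sqrt{\theta|H'|}\le\frac12\zeta\sqrt{\beta r/\ell}$.

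For $i,l\in H''$ we have $\mu^2|P_{il}|\le\mu^2\sqrt{P_{ii}P_{ll}}\le\ell$. Let $w$ be one random spike in $H''$. Applying (9) on the range of $P$, and using $\cosh z-1\le z^2e^{|z|}$, we get
$$\chi^2(P(G+w)\,\|\,PG)=\frac1{|H''|^2}\sum_{i,l\in H''}\big(\cosh(\mu^2P_{il})-1\big)\le\frac{\mu^4e^\ell r}{|H''|^2}.$$
Adding the same independent vector to two random vectors cannot increase their distance. So each additional spike costs at most $\frac12\mu^2\sqrt{e^\ell r}/|H''|$, however many independent spikes are already present.

Raising the intensity adds $\zeta\theta|H''|$ spikes in expectation. Since $\beta=e^{-2\ell}$, the triangle inequality bounds their total cost by
$$\tfrac12\zeta\beta\sqrt{e^\ell r}=\tfrac12\zeta\sqrt{\beta re^{-\ell}}\le\tfrac12\zeta\sqrt{\beta r/\ell}.$$
The sum of the two costs is at most the claimed bound. $\square$

*Proof of Theorem 8.* We may assume that $\epsilon^{-2}\le n/N^\alpha$. This is automatic if $\epsilon\ge n^{-1/p}$. If $\delta=0$, then $\Psi_0=n$ both at $\epsilon^{-2}=n/N^\alpha$ and for all smaller $\epsilon$, so the boundary case implies the rest. Under this assumption, $\Psi_0\ge\epsilon^{-2}N^\alpha$.

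**The instances.** Let $\zeta=A\epsilon\le1$, where the constant $A$ is chosen below. An instance has parameters $k$ and $\pi$, and spike height $\mu=(n/k)^{1/p}$. It consists of a random set $H$ and a random vector $v_b$ for each $b\in\{0,1\}$.

- In a *height instance*, $u$ has random signs on a uniform $k$-subset of $[n]$, and $v_b=(1+b\zeta)\mu u$. The set $H$ contains the support of $u$, and each other index independently with probability $\pi$. Given $H$, this is the setting of Lemma 7(a).
- In a *count instance*, $H$ contains each index independently with probability $\pi$. Then $v_b$ is drawn as in Lemma 7(b), with $\theta=k/(\pi n)$. Here $\beta=(k/n)^\alpha/\pi$.

In both types the law of $H$ does not depend on $b$. We use four instances, with a constant $C_2\ge1$ fixed below.

| | Type | $\pi$ | $k$ | Target |
|---|---|---|---|---|
| I | count | $1$ | $\max\{C_2n/N,\epsilon^{-2}\}$ | $\min\{\epsilon^{-2}N^\alpha,\epsilon^{-4/p}n^\alpha\}\log n$ |
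| II | height | $1$ | $\lceil C_2n/N\rceil$ | $\epsilon^{-2}N^\alpha$ |
| III | height | $\delta$ | $1$ | $\epsilon^{-2}\delta n^\alpha$ |
| IV | count | $\delta$ | $\epsilon^{-2}$ | $\epsilon^{-4/p}\delta n^\alpha\log n$ |

The targets sum to at least $\Psi_0+\Psi_1$. So it suffices to prove a lower bound of $\Omega(\text{target}\cdot\log M)$ for each instance.

Instance III is needed only if $\delta n^\alpha\ge N^\alpha$, and then $\delta n\to\infty$. Instance IV is needed only if its target exceeds both the target of III and $\Psi_0$. The first condition gives $k^\alpha<\log n$, and hence $\Psi_0\ge kN^\alpha\log n$ for large $n$. The second then gives $\delta n^\alpha>k^\alpha N^\alpha$, that is, $\beta<N^{-\alpha}$.

For large $n$, the instances that are needed satisfy:

- $\mu^p\ge N^\alpha$ in all four;
- $k\ge\epsilon^{-2}$ and $\theta\le\beta\le N^{-\alpha^2}$ in I and IV;
- $k\mu^2=n(k/n)^\alpha\ge\epsilon^{-2}$ in II and III.

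Let $Y=G+v_b$, and run the algorithm on $\mathcal S(Y,X)$. In I and II the oracle always answers $L$. In III and IV it answers $0$ on $H$ and $L$ elsewhere. Since $\mathbb E\|v_b\|_1\le2k\mu\le2n$, we have $\Pr\{\|v_b\|_2>n^2\}\le2/n$.

**The moments are separated.** Let $m_b=\mathbb E\|Y\|_p^p$. We claim that, with constants independent of $A$,
$$n\le m_b\lesssim n,\qquad m_1-m_0\ge\zeta n,\qquad\mathbf{Var}[\|Y\|_p^p]\lesssim\epsilon^2n^2.\tag{10}$$
The bound $m_b\ge n$ follows from $\mathbb EY_i^2\ge1$. For the rest we use
$$\tfrac12(|z+\mu|^p+|z-\mu|^p)\ge(z^2+\mu^2)^{p/2}\ge|z|^p+\mu^p.\tag{11}$$

In a count instance the coordinates of $Y$ are independent. Since $\theta\le1$, for $d\in\{p,2p\}$ we have $\mathbb E|(v_b)_i|^d\lesssim\pi\theta\mu^d=\mu^{d-p}$. Thus $m_b\lesssim n$, and the variance is $O(n\mu^p)=O(n^2/k)=O(\epsilon^2n^2)$. By (11), each additional spike raises the expected moment by at least $\mu^p$. There are $\zeta k$ additional spikes on average, so $m_1-m_0\ge\zeta k\mu^p=\zeta n$.

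In a height instance the law of $\|Y\|_p^p$ given $u$ does not depend on $u$. Let $f(t)=\mathbb E|G_1+t|^p$. Then $m_b=(n-k)f(0)+kf((1+b\zeta)\mu)\lesssim n$. Convexity and (11) give
$$f((1+\zeta)\mu)-f(\mu)\ge\zeta(f(\mu)-f(0))\ge\zeta\mu^p,$$
so $m_1-m_0\ge\zeta n$. The Gaussian Poincaré inequality gives $\mathbf{Var}[|G_1+t|^p]\le p^2\,\mathbb E|G_1+t|^{2p-2}$. Since $k\mu^2\le n$, the total variance is
$$O(n+k\mu^{2p-2})=O(n^2/(k\mu^2))=O(\epsilon^2n^2).$$
This proves (10).

**The oracle is valid.** Let $s_0=\lceil(L+1)/\alpha^2\rceil\ge2$. Let $\mathcal G$ be the event that the stream is legal and
$$\big|\|Y\|_p^p-m_b\big|\le C_3\epsilon n,\qquad\|G\|_\infty\le2\sqrt{\ln n},\qquad\|v_b\|_\infty\le s_0\mu.$$
The last condition always holds in a height instance. In a count instance it fails with probability at most $n(2\theta)^{s_0+1}=o(1)$. By (10) and Lemma 6(a), $\Pr\{\mathcal G\}\ge0.99-o(1)$ for a suitable constant $C_3$ independent of $A$. The event $\mathcal G$ is determined by $(v_b,G,X)$.

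On $\mathcal G$, rounding changes $\|Y\|_p^p$ by a relative amount $O(n^{-2})$. So for small $\epsilon_0$,
$$n/3\le\|x/\Delta\|_p^p\lesssim n.$$
As $n/N^L=N$, every coordinate with $|x_i/\Delta|^p<N/3$ has class $L$. Note also that $\|G\|_\infty=o(\mu)$.

In I and II, take $C_2=4(s_0+1)^p$. Then $|x_i/\Delta|^p\le(s_0+1)^p\mu^p\le N/4$ for all $i$, so the oracle is perfect.

In III and IV, $k$ is at most polylogarithmic in $n$. A coordinate with $(v_b)_i\ne0$ has $|x_i/\Delta|^p\ge n/(2^pk)\ge\|x/\Delta\|_p^p/N$. It has class $0$ and lies in $H$, so it is labelled correctly. Every other coordinate has $|x_i/\Delta|=O(\sqrt{\log n})$, and so has class $L$. Given $(v_b,G,X)$, these other coordinates lie in $H$ independently. In III the probability is $\delta$. In IV it is
$$\frac{\delta z}{\delta z+1-\delta}\le\delta,\qquad\text{where } z=\Pr\{(v_b)_i=0\mid i\in H\}.$$
Hence, for every value of $(v_b,G,X)$ in $\mathcal G$, the conditional law of the labels is a $\delta$-noisy oracle for the resulting stream.

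**Conclusion.** On $\mathcal G$, a correct output divided by $\Delta^p$ lies within $C_4\epsilon n$ of $m_b$, where $C_4$ does not depend on $A$. Choose $A>2C_4$, and then $\epsilon_0\le1/A$ small enough for the steps above. By (10), comparing the output with $\Delta^p(m_0+m_1)/2$ recovers $b$ with probability at least $\frac35(0.99-o(1))\ge0.59$, for each $b$. The two output distributions are therefore at distance at least $0.18$.

Now condition on $H$ and on the algorithm's coins. Their joint law does not depend on $b$, and they are independent of $(G,X)$. The labels are then fixed and the algorithm is deterministic. In the height instances, $|H|\ge\pi n/2$ with probability $1-o(1)$. Outside this exceptional event, Lemma 7 shows that the hypothesis of Lemma 6(b) holds with
$$r=\frac{\pi n}{200\zeta^2k\mu^2}=\frac{\pi(n/k)^\alpha}{200\zeta^2}\quad\text{(height)},\qquad r=\frac{\ln(1/\beta)}{400\zeta^2\beta}\gtrsim\frac{\pi(n/k)^\alpha\log n}{\epsilon^2}\quad\text{(count)}.$$
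Substituting $k$ and $\pi$, and using $\epsilon^{-2+2\alpha}=\epsilon^{-4/p}$, shows that $r$ is at least a constant times the target in each instance.

If the algorithm used at most $c_0r\log M$ bits, Lemma 6(b), averaged over $H$ and the coins, would bound the distance between the outputs by $0.11+o(1)$. This contradicts the lower bound of $0.18$. $\square$
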